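# Decentralized Langevin Dynamics and Hamiltonian Monte Carlo with Lost and Late Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized stochastic gradient Langevin dynamics (DE-SGLD) and decentralized stochastic gradient Hamiltonian Monte Carlo (DE-SGHMC) let a network of agents sample a posterior $\pi\propto e^{-f}$ without pooling their data. We ask what they sample when messages are lost or late. For smooth, strongly convex components and i.i.d. random mixing, we identify the answer and prove geometric convergence to a neighborhood of it in the 2-Wasserstein distance, uniformly in the momentum. In the standard models of loss and delay, the answer is a tempered posterior $e^{-f/T}$. Discarding lost messages gives DE-SGLD a temperature $T>1$ that persists as the stepsize vanishes. On the same network, DE-SGHMC with constant friction converges to the true posterior. Using stale messages has a cooling effect, which momentum does not remove but a local adjustment of the injected noise cancels exactly.

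## 1 Introduction

Decentralized learning is meant for phones, sensors and other devices that hold private data and communicate over imperfect links. Bayesian methods are attractive there because they report uncertainty along with an estimate. This is useful only if the reported uncertainty reflects the data and not the quality of the links.

Consider $N$ agents on a connected undirected graph. Agent $i$ knows a function $f_i:\mathbb R^d\to\mathbb R$, and the target is $\pi\propto e^{-f}$ with $f=\sum_i f_i$. Gürbüzbalaban, Gao, Hu and Zhu (2021) analyzed two samplers for this problem. DE-SGLD with stepsize $h$ is

$$x_i^{(k+1)}=\sum_j W_{ij}x_j^{(k)}-h\tilde\nabla f_i(x_i^{(k)})+\sqrt{2h}\,w_i^{(k+1)},\tag{1}$$

and DE-SGHMC with stepsize $\eta$ and friction $\gamma$ is

$$\begin{aligned}v_i^{(k+1)}&=(1-\gamma\eta)v_i^{(k)}-\eta\tilde\nabla f_i(x_i^{(k)})+\sqrt{2\gamma\eta}\,w_i^{(k+1)},\\ x_i^{(k+1)}&=\sum_jW_{ij}x_j^{(k)}+\eta v_i^{(k+1)}.\end{aligned}\tag{2}$$

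Here $W$ is symmetric and doubly stochastic, and its positive entries are those on the diagonal and on the edges. The $\tilde\nabla f_i$ are stochastic gradients and the $w_i^{(k)}$ are standard Gaussian vectors. We call

$$\beta:=1-\gamma\eta,\qquad h:=\eta/\gamma$$

the *momentum* and the *effective stepsize* of (2). When $\beta=0$, (2) is exactly (1).

Those authors proved an asymptotic error of $\mathcal O(\sqrt h)$ for both methods, taking $\beta=\mathcal O(\eta^4)$ in (2). Their bounds do not favor either method, and they left other frictions open.

Now suppose that some messages fail to arrive, and an agent substitutes its own value for a missing one. The mixing matrix becomes random, and it is doubly stochastic only on average. This is known to leave the limit points of decentralized optimization unchanged. For sampling there is reason to expect otherwise. The agents in (1) disagree by about $\sqrt h$, so a lost message moves their average by an amount of the same order in $h$ as the injected noise. In (2) with constant friction, they disagree by much less. This suggests that the two algorithms may have different limits.

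**Contributions.** First, we determine what (1) and (2) sample under i.i.d. row-stochastic mixing, allowing for buffers that hold old messages (Theorem 1). Every agent converges geometrically to an $\mathcal O(\sqrt h)$ neighborhood of an explicit distribution $\pi_\beta$. One bound covers DE-SGLD, DE-SGHMC with constant friction, and the regimes in between. It also holds conditionally on the realized network, and in that form the order $\sqrt h$ is optimal (Proposition 14).

Second, we separate the two algorithms. As the stepsize vanishes, DE-SGLD is consistent for all targets if and only if the mixing matrices are doubly stochastic *almost surely*. DE-SGHMC with constant friction $\gamma\ge2\sqrt L$, where $L$ is the smoothness constant, is consistent if and only if they are doubly stochastic *in expectation* (Theorem 9). When the mean matrix is symmetric, the bias caused by the network is of exact order $\gamma\eta$ (Corollary 11). DE-SGHMC then reaches accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations without knowing the loss rate.

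Finally, we show that stale messages make both samplers overconfident. The remedy is for each agent to multiply its noise variance by one plus the weighted mean age of its incoming messages. With this rule, DE-SGHMC is consistent for arbitrary link-dependent latencies and loss rates (Theorem 15).

**Related literature.** Guarantees for Langevin samplers based on neighbor averaging have relied on mixing steps that conserve the sum of the iterates. This includes fixed doubly stochastic weights (Gürbüzbalaban et al., 2021, 2024; Parayil et al., 2020) and push-sum (Kolesov and Kungurtsev, 2021). Bajwa et al. (2025) obtain $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations on time-varying networks, with every matrix symmetric and doubly stochastic. We obtain the same dependence on $\varepsilon$ without conservation. Chen et al. (2016) and Cadena et al. (2021) prove consistency under bounded delays for other Langevin schemes. Theorem 15 shows that this fails for (1) and (2).

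The closest work is by Morral, Bianchi and Fort (2014). They prove a central limit theorem for decentralized stochastic approximation, and show that gossip which is doubly stochastic only in expectation preserves the limit point but changes the asymptotic covariance. The heating of DE-SGLD has the same origin. Their theorem describes Gaussian fluctuations around a point, and does not treat sampling, momentum or delays.

The variance of a random consensus value has been studied by Fagnani and Zampieri (2009), Tahbaz-Salehi and Jadbabaie (2010), Fagnani and Frasca (2011), and Frasca and Hendrickx (2013). Our second-moment calculations at $\beta=0$ are of the kind made there. The last of these papers shows that the variance is often $\mathcal O(1/N)$, so that averaging becomes accurate on large networks. The posterior variance is also of order $1/N$, which is why the effect survives in sampling. To our knowledge, the tempered limit, its removal by momentum and the noise correction for delays are new.

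## 2 Preliminaries and Background

**Langevin algorithms.** Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$. For $U\in\mathcal S_{\bar\mu,L}$ and $\theta>0$, we write the underdamped Langevin diffusion in the scaling

$$dX_t=\gamma^2Q_t\,dt,\qquad dQ_t=-\gamma^2Q_t\,dt-\nabla U(X_t)\,dt+\sqrt{2\theta}\,dB_t.\tag{3}$$

We use two standard facts (Lelièvre et al., 2010, Chapter 2). Under the invariant law, $X\sim e^{-U/\theta}$ and $Q\sim\mathcal N(0,\theta\gamma^{-2}I_d)$ are independent. In stationarity, $(X_{S-t},-Q_{S-t})_{0\le t\le S}$ has the same law as $(X_t,Q_t)_{0\le t\le S}$.

If $x_\circ$ minimizes $U$, integration by parts gives $\mathbb E\langle X-x_\circ,\nabla U(X)\rangle=\theta d$. Hence

$$\mathbb E|X-x_\circ|^2\le\theta d/\bar\mu,\qquad \mathbb E|\nabla U(X)|^2\le\theta Ld.\tag{4}$$

**Decentralized setting.** Throughout, $f_i\in\mathcal S_{\mu,L}$. The network has $M\ge N$ registers $z_1,\dots,z_M\in\mathbb R^d$. The first $N$ are the agents' iterates, $z_i=x_i$. The others, if any, hold old messages. We stack registers as rows and pad agent quantities with zero rows. The position update in (2) becomes

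$$z^{(k+1)}=A_kz^{(k)}+\eta v^{(k+1)},\tag{5}$$

where $A_0,A_1,\dots$ are i.i.d. row-stochastic matrices with mean $\bar A$. We allow independent noises $w_i^{(k)}\sim\mathcal N(0,\nu_iI_d)$ with $1\le\nu_i\le\bar\nu$. The original algorithms have $\nu_i=1$.

Let $\mathcal A=\sigma(A_0,A_1,\dots)$. Let $\mathcal F_k$ be generated by the initial state and by the minibatches and Gaussian vectors of the first $k$ rounds.

**Assumption 1.** The initial state is square integrable, and $\mathcal F_\infty$ is independent of $\mathcal A$. Each stochastic gradient is a function of the current iterate and minibatch. Its error $\xi_i^{(k+1)}:=\tilde\nabla f_i(x_i^{(k)})-\nabla f_i(x_i^{(k)})$ satisfies $\mathbb E[\xi_i^{(k+1)}\mid\mathcal F_k\vee\mathcal A]=0$ and $\mathbb E|\xi_i^{(k+1)}|^2\le\sigma^2$.

Put $\Phi(k,j)=A_{k-1}\cdots A_j$, with $\Phi(j,j)=I$. For a stochastic matrix $P$, let $\delta(P)$ be half the largest $\ell^1$ distance between two of its rows. This coefficient is submultiplicative.

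**Assumption 2.** For some $n$, $\delta(\Phi(n,0))<1$ with positive probability.

We define the *mixing time* $\Lambda$ as the least $n\geq1$ with $\mathbb E\,\delta(\Phi(n,0))^2\le1/4$. Then

$$\delta_n:=\big(\mathbb E\,\delta(\Phi(n,0))^2\big)^{1/2}\le2^{-\lfloor n/\Lambda\rfloor}.$$

As $k$ grows, the convex hulls of the rows of $\Phi(k,j)$ are nested and shrink almost surely to a probability vector $p_j$. This vector is a function of $(A_j,A_{j+1},\dots)$, and

$$p_j^\top=p_{j+1}^\top A_j,\qquad |\Phi(k,j)_{a\cdot}-p_j^\top|_1\le2\delta(\Phi(k,j))\quad\text{for every row }a.\tag{6}$$

The sequence $(p_j)$ is the classical absolute probability sequence (Tsitsiklis et al., 1986; Touri, 2012). Its mean $\bar p$ is the unique stationary distribution of $\bar A$, because $\bar A^n\to\mathbf 1\bar p^\top$. We assume that $c:=\sum_{i\le N}\bar p_i>0$. When $M=N$, we have $c=1$.

**Wasserstein distance.** The 2-Wasserstein distance $\mathcal W_2$ between two laws is the infimum of $(\mathbb E|Z-Z'|^2)^{1/2}$ over their couplings $(Z,Z')$. We write $\mathcal L(Z)$ for the law of $Z$, and $\mathcal L(Z\mid\mathcal A)$ for its law given the network.

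**Notations.** The Euclidean norm is $|\cdot|$, and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. For a stack $G$ of random vectors, $\|G\|_{\max}=\max_a\|G_a\|$. If $\phi\in\mathbb R^M$ is independent of $G$, conditioning on $\phi$ gives

$$\|\phi^\top G\|\le\big\|\,|\phi|_1\big\|\;\|G\|_{\max}.\tag{7}$$

We set $\alpha:=1-\beta=\gamma\eta=\gamma^2h$, and write $\pi^{[T]}\propto e^{-f/T}$ for the posterior at temperature $T$. The letter $C$ denotes a universal constant that may change between occurrences.

## 3 The Distribution Sampled over a Random Network

A displacement of the registers at time $k$ enters the eventual consensus with weights $p_k$. Momentum spreads each random kick over later rounds, so a kick enters with the averaged weights

$$r_k:=(1-\beta)\sum_{l\ge0}\beta^lp_{k+l}=\alpha p_k+\beta r_{k+1}.$$

Define

$$U:=\sum_{i\le N}\bar p_if_i,\qquad\theta_\beta:=\mathbb E\sum_{i\le N}\nu_ir_{0,i}^2,\qquad\pi_\beta\propto e^{-U/\theta_\beta}.\tag{8}$$

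For $\beta=1$ we set $\theta_1:=\sum_{i\le N}\nu_i\bar p_i^2$ and $\pi_1\propto e^{-U/\theta_1}$. Let

$$\bar\mu=c\mu,\qquad\kappa=L/\bar\mu,\qquad K=\bar\nu N/c^2.$$

Then $U\in\mathcal S_{\bar\mu,L}$ and $\bar\nu/K\le\theta_\beta\le\bar\nu$. Let $x_\circ$ minimize $U$, and put $\zeta=\max_i|\nabla f_i(x_\circ)|$.

**Theorem 1.** *There are universal constants $c_0,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$\gamma\eta\le1,\qquad\gamma^2\ge4L,\qquad Lh\le\min\Big\{\frac1K,\frac{c_0}{\kappa^2\Lambda^2}\Big\}.\tag{9}$$

*Then for every agent $i$ and every $k\ge0$,*

$$\begin{aligned}\mathcal W_2\big(\mathcal L(x_i^{(k)}),\pi_\beta\big)&\le\Big(\mathbb E\,\mathcal W_2^2\big(\mathcal L(x_i^{(k)}\mid\mathcal A),\pi_\beta\big)\Big)^{1/2}\\&\le C\kappa\Lambda\Big[\Big(1-\frac{\bar\mu h}8\Big)^kE_0+\sqrt h\,E_1\Big],\end{aligned}\tag{10}$$

*where*

$$E_0:=\max_a\|z_a^{(0)}-x_\circ\|+\frac{\|v^{(0)}\|_{\max}}\gamma+\sqrt{\frac{\bar\nu d}{\bar\mu}},\qquad E_1:=(K+\sqrt\kappa)\sqrt{\bar\nu d}+\frac{\sigma+\zeta}{\sqrt L}.$$

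*Moreover,*

$$0\le\theta_\beta-\theta_1\le16\bar\nu\Lambda^2(1-\beta).\tag{11}$$

**Remark 2.** DE-SGLD is the case $\eta=\sqrt h$, $\gamma=1/\sqrt h$, $v^{(0)}=0$, so its small-stepsize limit is $\pi_0$. DE-SGHMC with $\beta=\mathcal O(\eta^4)$ has the same limit. If instead $\gamma\ge2\sqrt L$ is fixed and $\eta\to0$, then $\beta\to1$ and the limit is $\pi_1$.

**Remark 3.** The middle term of (10) shows that $\pi_\beta$ is what the agents sample under a typical realization of the failures. It does not arise from mixing different realizations. We have not optimized the dependence on $N$, $\Lambda$ and $\kappa$.

### 3.1 Proof of Theorem 1

Write $\theta=\theta_\beta$ and $m^{(k)}=v^{(k)}/\gamma$, and let $G^{(k)}$ be the stack of the gradients $\nabla f_i(x_i^{(k)})$. The algorithm reads

$$m^{(k+1)}=\beta m^{(k)}-h\big(G^{(k)}+\xi^{(k+1)}\big)+\sqrt{2h}\,w^{(k+1)},\qquad z^{(k+1)}=A_kz^{(k)}+\alpha m^{(k+1)}.\tag{12}$$

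In place of the average of the agents, we follow

$$\bar x_k:=p_k^\top z^{(k)},\qquad y_k:=\bar x_k+\beta r_{k+1}^\top m^{(k)}.$$

The second sequence adapts the shifted heavy-ball iterate of Ghadimi et al. (2015), also used by Gürbüzbalaban et al. (2021), to weights that depend on the future of the network. By (6) and the recursion for $r_k$,

$$\bar x_{k+1}=\bar x_k+\alpha p_{k+1}^\top m^{(k+1)},\qquad y_{k+1}=\bar x_k+r_{k+1}^\top m^{(k+1)}.\tag{13}$$

Therefore

$$y_{k+1}=y_k-h\,r_{k+1}^\top\big(G^{(k)}+\xi^{(k+1)}\big)+\sqrt{2h}\,r_{k+1}^\top w^{(k+1)}.\tag{14}$$

Given $\mathcal A$, the last term is Gaussian with a variance that changes from round to round. We match it exactly by running the diffusion on a clock set by the network:

$$\tau_k:=\frac1\theta\sum_{i\le N}\nu_ir_{k,i}^2,\qquad t_0=0,\qquad t_{k+1}=t_k+h\tau_{k+1}.$$

Note that $\mathbb E\tau_k=1$, $\tau_k\le K$ and $\theta\tau_k\le\bar\nu$.

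Given $\mathcal A$, the vectors $\sqrt{h/\theta}\,r_{k+1}^\top w^{(k+1)}$ are independent with laws $\mathcal N(0,(t_{k+1}-t_k)I_d)$. Interpolating with independent Brownian bridges, we make them the increments $B_{t_{k+1}}-B_{t_k}$ of a process $B$ that is a standard Brownian motion given $\mathcal A$. Let $(X,Q)$ solve (3) with this $B$, from an independent stationary initial state. Then

$$\mathcal L(X_{t_k}\mid\mathcal A)=\pi_\beta.$$

The first inequality in (10) is the convexity of $\mathcal W_2^2$. For the second, it suffices to bound

$$D_k:=\max_{i\le N}\|x_i^{(k)}-X_{t_k}\|,$$

which is finite for each $k$. The process $Y:=X+Q$ satisfies $dY_t=-\nabla U(X_t)dt+\sqrt{2\theta}\,dB_t$, so the Gaussian increments cancel in $y_k-Y_{t_k}$.

Our estimates are stated in terms of

$$\rho:=1-\frac{\bar\mu h}8,\qquad D_k^*:=\max_{j\le k}\rho^{k-j}D_j,\qquad\mathcal E_k:=\rho^kE_0+\sqrt h\,E_1+\sqrt{Lh}\,D_k^*.$$

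The term containing $D_k^*$ will be absorbed at the end. For $j\le k$ we have $\mathcal E_j\le\rho^{j-k}\mathcal E_k$. Consequently, for $0\le b\le1-\bar\mu h/4$,

$$\sum_{j\le k}b^{k-j}\mathcal E_j\le\frac{2\mathcal E_k}{1-b},\qquad\sum_{j\le k}b^{2(k-j)}\mathcal E_j^2\le\frac{2\mathcal E_k^2}{1-b},\qquad\sum_{j\le k}\delta_{k-j}\mathcal E_j\le4\Lambda\mathcal E_k.\tag{15}$$

The first two bounds use $\rho-b\ge(1-b)/2$. The third uses $\rho^\Lambda\ge3/4$, which follows from (9) when $c_0\le1$. Since $\alpha\ge4Lh$, both $b=\beta$ and $b=1-Lh$ are allowed.

We now bound in turn the fluctuations of the network, the errors in the positions and the accumulated error in the drift. The lemmas are proved in Appendix A.

#### 3.1.1 $L^2$ bounds on the fluctuations of the network

Let $\mathcal H_k=\mathcal F_\infty\vee\sigma(A_0,\dots,A_{k-1})$. The variables $z^{(k)}$, $G^{(k)}$, $\xi^{(k+1)}$ and $m^{(k+1)}$ are $\mathcal H_k$-measurable, whereas $p_k$, $r_k$ and $\tau_k$ are independent of $\mathcal H_k$.

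**Lemma 4.** *Let $\phi_k$ be one of the sequences $p_k-\bar p$, $r_k-\bar p$ or $(\tau_k-1)/(2K)$. For finitely many real numbers $a_k$ and $\mathcal H_k$-measurable stacks $H_k$ of matching size,*

$$\Big\|\sum_ka_k\phi_k^\top H_k\Big\|\le4\Lambda\Big(\sum_ka_k^2\|H_k\|_{\max}^2\Big)^{1/2}.$$

*Furthermore, $\|r_k-\bar p\|\le4\Lambda\sqrt\alpha$ and $\|\tau_k-1\|\le8K\Lambda\sqrt\alpha$.*

Since $\theta_\beta-\theta_1=\sum_{i\le N}\nu_i\operatorname{Var}(r_{0,i})$, this already proves (11).

#### 3.1.2 $L^2$ distance between the positions and their moving averages

Define $\hat x_0=\bar x_0$, $\hat X_0=X_0$ and

$$\hat x_{k+1}=\beta\hat x_k+\alpha y_{k+1},\qquad\hat X_{k+1}=\beta\hat X_k+\alpha Y_{t_{k+1}}.$$

The same filter recovers the position from $y$ for the algorithm and from $Y$ for the diffusion.

**Lemma 5.** *Under the assumptions of Theorem 1, $\max_{i\le N}\|x_i^{(k)}-\hat x_k\|\le C\Lambda\mathcal E_k$.*

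**Lemma 6.** *Under the assumptions of Theorem 1, $\|X_{t_k}-\hat X_k\|\le16K\Lambda\sqrt{\bar\nu dh}$.*

#### 3.1.3 $L^2$ bound on the accumulated drift error

By (14),

$$y_{k+1}-Y_{t_{k+1}}=y_k-Y_{t_k}-h\big[\bar p^\top G^{(k)}-\nabla U(X_{t_k})\big]+n_k,\tag{16}$$

where

$$\begin{aligned}n_k:={}&-h(r_{k+1}-\bar p)^\top G^{(k)}-h\,r_{k+1}^\top\xi^{(k+1)}\\&+\int_{t_k}^{t_{k+1}}\big[\nabla U(X_t)-\nabla U(X_{t_k})\big]dt+h(\tau_{k+1}-1)\nabla U(X_{t_k}).\end{aligned}\tag{17}$$

The terms $n_k$ can be of order $h$, so cancellation over time is essential. Define $u_0=\hat u_0=0$ and

$$u_{k+1}=(1-Lh)u_k+n_k,\qquad\hat u_{k+1}=\beta\hat u_k+\alpha u_{k+1}.$$

**Lemma 7.** *Under the assumptions of Theorem 1, $\|u_k\|+\|\hat u_k\|\le C\Lambda\mathcal E_k$.*

The last ingredient is a contraction estimate that is uniform in $\beta$. It uses a norm of the type introduced by Cheng et al. (2018).

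**Lemma 8.** *Let $|(a,b)|_\star^2:=|a|^2+|a-b|^2$. For $x,a,b\in\mathbb R^d$, put $a'=a-h[\nabla U(x+b)-\nabla U(x)]$ and $b'=\beta b+\alpha a'$. If $4Lh\le\alpha\le1$, then $|(a',b')|_\star\le(1-\bar\mu h/4)|(a,b)|_\star$.*

#### 3.1.4 Completing the proof of Theorem 1

Set $a_k=y_k-Y_{t_k}-u_k$ and $b_k=\hat x_k-\hat X_k-\hat u_k$. Lemmas 5–7 give

$$\max_{i\le N}\|x_i^{(k)}-X_{t_k}-b_k\|\le C\Lambda\mathcal E_k.\tag{18}$$

By (16) and the definitions of the filters,

$$a_{k+1}=a_k-h\big[\nabla U(X_{t_k}+b_k)-\nabla U(X_{t_k})\big]+he_k,\qquad b_{k+1}=\beta b_k+\alpha a_{k+1},$$

where

$$e_k=Lu_k+\sum_{i\le N}\bar p_i\big[\nabla f_i(X_{t_k}+b_k)-\nabla f_i(x_i^{(k)})\big].$$

Lemma 7 and (18) show that $\|e_k\|\le CL\Lambda\mathcal E_k$. Let $J_k=(\mathbb E|(a_k,b_k)|_\star^2)^{1/2}$. Since $|(e,\alpha e)|_\star\le\sqrt2|e|$, Lemma 8 yields

$$J_{k+1}\le(1-\bar\mu h/4)J_k+ChL\Lambda\mathcal E_k.$$

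By (4) and (7), $J_0\le CE_0$. Hence (15) gives $J_k\le C\kappa\Lambda\mathcal E_k$. Combining $\|b_k\|\le\sqrt2J_k$ with (18), we find a universal constant $C_*\geq1$ such that $D_k\le C_*\kappa\Lambda\mathcal E_k$ for all $k$. As $\rho^{k-j}\mathcal E_j\le\mathcal E_k$, it follows that

$$D_k^*\le C_*\kappa\Lambda\big(\rho^kE_0+\sqrt h\,E_1+\sqrt{Lh}\,D_k^*\big).$$

With $c_0=1/(4C_*^2)$, the coefficient of $D_k^*$ on the right is at most $1/2$. Moving that term to the left proves (10). $\square$

## 4 Lost Messages

In this section no old messages are stored and the noise is unmodified, so $M=N\ge2$ and $\nu_i=1$. When $\bar A$ is symmetric, let $\psi_2,\dots,\psi_N$ be an orthonormal eigenbasis of $\bar A$ on $\mathbf 1^\perp$, with eigenvalues $\lambda_l$. Put

$$\bar\gamma:=\max_{l\ge2}|\lambda_l|<1,\qquad V_l:=N\,\mathbb E(\psi_l^\top p_0)^2.$$

**Theorem 9.** *Suppose that Assumption 2 holds.*

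*(i) Fix $\beta\in[0,1)$. Then $\pi_\beta=\pi$ for all $f_1,\dots,f_N\in\mathcal S_{\mu,L}$ if and only if $A_0$ is almost surely doubly stochastic.*

*(ii) We have $\pi_1=\pi$ for all $f_1,\dots,f_N\in\mathcal S_{\mu,L}$ if and only if $\bar A$ is doubly stochastic. In that case $\pi_\beta=\pi^{[T_\beta]}$, where $T_\beta=N\,\mathbb E|r_0|^2\in[1,N]$.*

*(iii) If $\bar A$ is symmetric, then*

$$T_\beta=1+\frac{1-\beta}{1+\beta}\sum_{l=2}^N\frac{1+\beta\lambda_l}{1-\beta\lambda_l}\,V_l.\tag{19}$$

*If moreover $T_0>1$, then $T_\beta$ is strictly decreasing in $\beta$, and*

$$\frac{1-\bar\gamma}{1+\bar\gamma}\cdot\frac{1-\beta}{1+\beta}\le\frac{T_\beta-1}{T_0-1}\le\frac{1+\bar\gamma}{1-\bar\gamma}\cdot\frac{1-\beta}{1+\beta}.\tag{20}$$

The temperature depends only on the network and the momentum, and not on the data. The next lemma, proved in Appendix B, converts it into a sampling error.

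**Lemma 10.** *For every $T>0$,*

$$\frac\mu L\,|\sqrt T-1|\sqrt{\frac d{N\mu}}\le\mathcal W_2(\pi^{[T]},\pi)\le|\sqrt T-1|\sqrt{\frac d{N\mu}}.$$

Theorem 1, inequality (20), Lemma 10 and the triangle inequality give the following.

**Corollary 11.** *Suppose that Assumptions 1 and 2 hold, that $\bar A$ is symmetric, and that $A_0$ is not almost surely doubly stochastic. There are $C_1,C_2,C_3>0$, independent of $\eta$ and $\gamma$, such that under (9) every limit point of $\mathcal W_2(\mathcal L(x_i^{(k)}),\pi)$ as $k\to\infty$ lies in*

$$\Big[\,C_1\gamma\eta-C_3\sqrt{\eta/\gamma},\;\;C_2\gamma\eta+C_3\sqrt{\eta/\gamma}\,\Big].$$

**Remark 12.** As $h\to0$, the asymptotic error therefore vanishes if and only if $\gamma\eta\to0$. It stays bounded away from zero for DE-SGLD, and also for DE-SGHMC with $\gamma\approx1/\eta$. With $\gamma=2\sqrt L$ and $\eta$ a small multiple of $\varepsilon^2$, every agent is within $\varepsilon$ of $\pi$ after $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. DE-SGLD could be repaired by replacing $f_i$ with $T_0f_i$, but the agents would have to know the network-wide quantity $T_0$ exactly.

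The basic example is the *discard rule*. Each directed message is lost independently with probability $q\in(0,1)$, and the receiver uses its own value instead. Thus $(A_k)_{ij}=\chi_{ij}^{(k)}W_{ij}$ for $i\ne j$, with independent $\chi^{(k)}_{ij}\sim\mathrm{Bernoulli}(1-q)$, and the diagonal completes each row sum to one.

Assumption 2 holds because $W^N$ has positive entries and $\Phi(N,0)=W^N$ with positive probability. The mean matrix is $\bar A=qI+(1-q)W$, so $\lambda_l=q+(1-q)\lambda_l^W$, where the $\lambda_l^W$ are the eigenvalues of $W$.

**Proposition 13.** *Under the discard rule, let $\omega$ be the smallest edge weight of $W$. On every connected graph,*

$$T_0\ge(1-q\omega/2)^{-1}.$$

*If the graph is vertex-transitive and all edge weights equal $\omega$, then*

$$\frac1{T_0}=1-\frac{2q\omega}N\sum_{l=2}^N\frac1{1+\lambda_l},\qquad V_l=\frac{2q\omega T_0}{N(1+\lambda_l)}.\tag{21}$$

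With Metropolis weights on graphs of bounded degree, $T_0-1$ is therefore bounded below regardless of the size or the spectral gap of the network.

The remainder in Theorem 1 cannot be improved, whatever the momentum.

**Proposition 14.** *For every network as in Corollary 11, there are quadratic components with $d=\mu=L=1$ and a constant $C_4>0$ such that, with exact gradients, for all $\beta\in[0,1)$ and $h\le1$,*

$$\limsup_{k\to\infty}\max_i\Big(\mathbb E\,\mathcal W_2^2\big(\mathcal L(x_i^{(k)}\mid\mathcal A),\pi_\beta\big)\Big)^{1/2}\ge C_4\sqrt h.$$

Both propositions are proved in Appendix B.

### 4.1 Proof of Theorem 9

Let $\beta\in[0,1]$. We have $\pi_\beta=\pi$ exactly when $\sum_i(\bar p_i/\theta_\beta-1)f_i$ is constant. Taking $f_i=\frac\mu2|x-b_i|^2$ with arbitrary $b_i$ shows that this holds for all components if and only if $\bar p_i=\theta_\beta$ for every $i$. Equivalently, $\bar p=\mathbf 1/N$ and $\theta_\beta=1/N$.

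The condition $\bar p=\mathbf 1/N$ says that $\bar A$ is doubly stochastic, and it implies $\theta_1=1/N$ and $U=f/N$. Since $r_0$ is a probability vector, this proves (ii).

For $\beta<1$ and $\bar p=\mathbf 1/N$, we have $\theta_\beta=1/N+\mathbb E|r_0-\bar p|^2$. If $\theta_\beta=1/N$, then $r_k=\mathbf 1/N$ almost surely for all $k$, and hence $p_k=(r_k-\beta r_{k+1})/\alpha=\mathbf 1/N$. By (6), $\mathbf 1^\top A_0=\mathbf 1^\top$. Conversely, doubly stochastic matrices give $p_k=\mathbf 1/N$. This proves (i).

For (iii), note that $p_0=\Phi(n,0)^\top p_n$ with independent factors. Thus $\mathbb E[p_0\mid p_n]=\bar A^np_n$, and

$$N\,\mathbb E\big[(\psi_l^\top p_0)(\psi_l^\top p_n)\big]=\lambda_l^nV_l.\tag{22}$$

It follows that

$$N\,\mathbb E(\psi_l^\top r_0)^2=\alpha^2V_l\sum_{j,j'\ge0}\beta^{j+j'}\lambda_l^{|j-j'|}=\frac{1-\beta}{1+\beta}\cdot\frac{1+\beta\lambda_l}{1-\beta\lambda_l}\,V_l.$$

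Summing over $l\ge2$ gives (19), and (20) follows from $|\beta\lambda_l|\le\bar\gamma$. The logarithmic derivative in $\beta$ of the coefficient of $V_l$ is $-\frac2{1-\beta^2}+\frac{2\lambda_l}{1-\beta^2\lambda_l^2}$, which is negative. $\square$

## 5 Late Messages

Suppose now that the link from $j$ to $i$ has a latency of $\ell_{ij}\ge0$ rounds, and loses each message independently with probability $q_{ij}\in[0,1)$. These parameters need not be symmetric. Under the *reuse rule*, agent $i$ replaces $x_j^{(k)}$ in (2) by the last value it has received from $j$. In steady state, the weighted mean age of the values it uses is

$$\mathsf a_i:=\sum_{j\ne i}W_{ij}\Big(\ell_{ij}+\frac{q_{ij}}{1-q_{ij}}\Big).$$

This number involves only the links into $i$.

**Theorem 15.** *The reuse rule has the form (5) and satisfies Assumption 2, with $c=N/\sum_i(1+\mathsf a_i)$. For every $\beta$ we have $\pi_\beta=\pi^{[T_\beta]}$, where*

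$$T_1=\frac{\sum_i\nu_i}{\sum_i(1+\mathsf a_i)},\qquad0\le T_\beta-T_1\le16K\Lambda^2(1-\beta).$$

*If all $q_{ij}=0$, then $T_\beta=T_1$ for every $\beta$.*

**Remark 16.** With the usual noise $\nu_i=1$, any staleness gives $T_1<1$. With the local choice

$$\nu_i=1+\mathsf a_i,$$

we get $T_1=1$. By Theorem 1 and Lemma 10, DE-SGHMC with constant friction then reaches accuracy $\varepsilon$ in $\mathcal O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, for any latencies and loss rates. No acknowledgments or extra messages are needed. In the absence of losses, the same choice also makes DE-SGLD consistent.

### 5.1 Proof of Theorem 15

We enlarge the state in the usual way for consensus with delays (Nedić and Ozdaglar, 2010). For $1\le l\le\max\ell_{ij}$, register $(j,l)$ holds $x_j^{(k-l)}$, and $(j,0)$ denotes agent $j$. Register $[ij]$ holds the last value that $i$ received from $j$. With independent $\chi_{ij}^{(k)}\sim\mathrm{Bernoulli}(1-q_{ij})$,

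$$z_{(j,l)}^{(k+1)}=z_{(j,l-1)}^{(k)},\qquad z_{[ij]}^{(k+1)}=\chi_{ij}^{(k)}z_{(j,\ell_{ij})}^{(k)}+(1-\chi_{ij}^{(k)})z_{[ij]}^{(k)},$$

$$x_i^{(k+1)}=W_{ii}x_i^{(k)}+\sum_{j\ne i}W_{ij}z_{[ij]}^{(k+1)}+\eta v_i^{(k+1)}.$$

This has the form (5). In the matrix of a round without losses, every register has a path to agent 1, which has a self-loop. Some power of that matrix therefore has a positive column, so Assumption 2 holds.

We claim that a stationary measure of $\bar A$ is

$$\varpi_i=1,\qquad\varpi_{[ij]}=\frac{W_{ij}q_{ij}}{1-q_{ij}},\qquad\varpi_{(j,l)}=\sum_{i\ne j}W_{ij}1\{\ell_{ij}\ge l\}\quad(l\ge1).$$

In one step of $\bar A$, the link from $j$ to $i$ carries mass $\varpi_{[ij]}+W_{ij}=W_{ij}/(1-q_{ij})$. A fraction $q_{ij}$ goes to $[ij]$, which reproduces $\varpi_{[ij]}$. The remaining mass $W_{ij}$ goes to $(j,\ell_{ij})$. Hence register $(j,l)$ receives

$$\varpi_{(j,l+1)}+\sum_{i\ne j}W_{ij}1\{\ell_{ij}=l\}=\varpi_{(j,l)},$$

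and agent $j$ receives

$$W_{jj}+\varpi_{(j,1)}+\sum_{i\ne j}W_{ij}1\{\ell_{ij}=0\}=\sum_iW_{ij}=1.$$

This proves the claim. The total mass is $\sum_i(1+\mathsf a_i)$, so $\bar p_i=c/N$ for every agent. Therefore $U=cf/N$ and $T_\beta=N\theta_\beta/c$. The formula for $T_1$ follows from the definition of $\theta_1$, and the bound on $T_\beta-T_1$ follows from (11). Without losses the matrices are deterministic, so $r_0=\bar p$. $\square$

## 6 Examples

We evaluate the formulas on circular and fully connected networks. The numbers below are computed from the formulas and are not simulations.

**Circular network with discarding.** Here $\omega=1/3$, and the eigenvalues of $W$ are $\frac13+\frac23\cos(2\pi l/N)$. The sum in (21) is a Riemann sum, and

$$\lim_{N\to\infty}T_0=\Big(1-\frac q{\sqrt{3+6q}}\Big)^{-1}.$$

**Fully connected network with one broadcast per round.** A uniformly chosen agent $I_k$ transmits, and every agent moves halfway toward its value. Then $p_0=\sum_{l\ge0}2^{-l-1}e_{I_l}$, where the $e_i$ are the coordinate vectors, and all $\lambda_l$ equal $1/2$. By (19),

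$$T_\beta=1+\frac{N-1}3\cdot\frac{1-\beta}{1+\beta}\cdot\frac{2+\beta}{2-\beta}.$$

In particular $T_0=(N+2)/3$. However many agents take part, DE-SGLD reports the uncertainty of fewer than three agents' worth of data.

**Circular network with one round of latency.** Here $\mathsf a_i=2/3$, so $T_\beta=3/5$. For a Gaussian posterior, the resulting 95% credible interval has true posterior probability about 87%.

| Temperature $T_\beta$ | $\beta=0$ (DE-SGLD) | $\beta=0.9$ | $\beta=0.99$ | $\beta=0.999$ |
|---|---|---|---|---|
| Circle, $N\to\infty$, discarding, $q=0.2$ | 1.108 | 1.023 | 1.007 | 1.002 |
| Circle, $N\to\infty$, discarding, $q=0.5$ | 1.256 | 1.080 | 1.026 | 1.008 |
| Broadcast, $N=100$ | 34 | 5.58 | 1.49 | 1.05 |
| Circle, latency 1, $\nu_i=1$ | 0.6 | 0.6 | 0.6 | 0.6 |
| Circle, latency 1, $\nu_i=5/3$ | 1 | 1 | 1 | 1 |

## 7 Conclusion

An unreliable network changes the distribution that decentralized Langevin algorithms sample, and the change does not disappear with the stepsize. We identified this distribution and gave non-asymptotic bounds that are uniform in the momentum. Random mixing raises the temperature, and DE-SGHMC with constant friction removes the excess. Staleness lowers it, and a local increase of the noise restores it. Our proofs assume strong log-concavity, friction at least $2\sqrt L$, and failures that are independent across rounds. Bursty failures and non-convex potentials remain open.

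## Appendix A. Proofs of Technical Results in Section 3.1

### A.1 Proof of Lemma 4

We use the projection method of Hannan (1973) with the coupling coefficients of Wu (2005). Let $\phi_0^{[j]}$ be $\phi_0$ recomputed with $A_j$ replaced by an independent copy, and put $\Delta_j(\phi)=\|\,|\phi_0-\phi_0^{[j]}|_1\|$.

Both $p_0$ and $p_0^{[j]}$ are convex combinations of the rows of $\Phi(j,0)$. Hence

$$\Delta_j(p)\le2\delta_j,\qquad\Delta_j(r)\le2\alpha\sum_{l\le j}\beta^l\delta_{j-l},\qquad\Delta_j(\tau)\le2K\Delta_j(r).$$

Since $\sum_j\delta_j\le2\Lambda$, each of the three sequences in the lemma has $\sum_j\Delta_j(\phi)\le4\Lambda$. In addition, $\max_j\Delta_j(r)\le4\Lambda\alpha$.

Decompose $\phi_k=\sum_{j\ge0}\phi_{k,j}$, where

$$\phi_{k,j}=\mathbb E[\phi_k\mid A_k,\dots,A_{k+j}]-\mathbb E[\phi_k\mid A_k,\dots,A_{k+j-1}].$$

We have $\phi_{0,j}=\mathbb E[\phi_0-\phi_0^{[j]}\mid A_0,\dots,A_j]$, so $\|\,|\phi_{k,j}|_1\|\le\Delta_j(\phi)$.

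Fix $j$. The variable $\phi_{k,j}^\top H_k$ is $\mathcal H_{k+j+1}$-measurable and has mean zero given $\mathcal H_{k+j}$. These variables are therefore orthogonal as $k$ varies. By (7),

$$\Big\|\sum_ka_k\phi_{k,j}^\top H_k\Big\|\le\Delta_j(\phi)\Big(\sum_ka_k^2\|H_k\|_{\max}^2\Big)^{1/2}.$$

Summing over $j$ proves the first claim. Orthogonality in $j$ gives $\|r_0-\bar p\|^2\le\sum_j\Delta_j(r)^2\le16\Lambda^2\alpha$, and likewise $\|\tau_0-1\|^2\le64K^2\Lambda^2\alpha$. $\square$

### A.2 Proof of Lemma 5

By (4), $\|G^{(k)}\|_{\max}\le\zeta+\sqrt{L\kappa\bar\nu d}+LD_k$. Thus

$$\sigma+\|G^{(k)}\|_{\max}\le\sqrt{L/h}\;\mathcal E_k.\tag{23}$$

Unrolling the first recursion in (12), and using (15) and $\alpha\ge4Lh$, we get

$$\|m^{(k)}\|_{\max}\le\beta^kE_0+\sqrt{\frac{2h\bar\nu d}\alpha}+\sqrt{Lh}\sum_{j<k}\beta^{k-1-j}\mathcal E_j\le\frac{C\mathcal E_k}{\sqrt\alpha}.\tag{24}$$

Next, by (12) and (13),

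$$x_i^{(k)}-\bar x_k=\big(\Phi(k,0)_{i\cdot}-p_0^\top\big)z^{(0)}+\alpha\sum_{j=1}^k\big(\Phi(k,j)_{i\cdot}-p_j^\top\big)m^{(j)}.$$

The weights in the first term sum to zero, so we may subtract $x_\circ$ from each row of $z^{(0)}$. The weights in the $j$-th term are independent of $\mathcal H_j$. By (6), (7), (15) and (24),

$$\|x_i^{(k)}-\bar x_k\|\le2\delta_kE_0+C\sqrt\alpha\sum_{j=1}^k\delta_{k-j}\mathcal E_j\le C\Lambda\mathcal E_k.$$

Finally, (13) gives $\beta\bar x_k+\alpha y_{k+1}=\bar x_k+\alpha r_{k+1}^\top m^{(k+1)}$, and therefore

$$\bar x_k-\hat x_k=\alpha\sum_{j=1}^k\beta^{k-j}(p_j-r_j)^\top m^{(j)}.$$

Apply Lemma 4 to $p_j-\bar p$ and to $r_j-\bar p$. With (24) and (15), this yields

$$\|\bar x_k-\hat x_k\|\le C\Lambda\Big(\alpha\sum_{j\le k}\beta^{2(k-j)}\mathcal E_j^2\Big)^{1/2}\le C\Lambda\mathcal E_k.\qquad\square$$

### A.3 Proof of Lemma 6

We need a bound on increments that is uniform in the friction. It comes from the forward–backward martingale idea of Lyons and Zheng (1988).

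**Lemma 17.** *Let $(X,Q)$ be a stationary solution of (3), and let $g:\mathbb R^d\to\mathbb R^d$ be $L_g$-Lipschitz. For deterministic times $0=s_0\le\dots\le s_n$ and real numbers $S_j$,*

$$\mathbb E\Big|\sum_{j<n}S_j\big(g(X_{s_{j+1}})-g(X_{s_j})\big)\Big|^2\le2\theta dL_g^2\sum_{j<n}S_j^2(s_{j+1}-s_j).$$

*Proof.* By mollification we may take $g$ smooth. Put $\Psi_t=S_j\,Dg(X_t)$ on $[s_j,s_{j+1})$. This process has bounded variation, so the integrals

$$I_\pm=\int_0^{s_n}\Psi_t\big(\pm dX_t+dQ_t+\nabla U(X_t)\,dt\big)$$

are defined pathwise. By (3), $I_+$ equals the Itô integral $\sqrt{2\theta}\int\Psi_t\,dB_t$. By the Itô isometry, $\mathbb E|I_+|^2$ is at most the claimed bound.

The integral $I_-$ is the functional $I_+$ evaluated on the path $(X_{s_n-t},-Q_{s_n-t})$ with the weights reversed in time. That path is again a stationary solution in law, so $I_-$ obeys the same bound. The sum in the lemma equals $\int\Psi_t\,dX_t=(I_+-I_-)/2$. $\square$

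Let $\|\cdot\|_{\mathcal A}$ be the $L^2$ norm given $\mathcal A$, and put $\varrho=\sqrt{\bar\nu dh}$. For $t\in[t_k,t_{k+1}]$ we have $\theta(t-t_k)\le\bar\nu h$ and $L(t-t_k)\le LhK\le1$. Lemma 17 with $g(x)=x$, the equation for $Y$, and (4) give

$$\|X_t-X_{t_k}\|_{\mathcal A}\le\sqrt2\varrho,\qquad\|Y_t-Y_{t_k}\|_{\mathcal A}\le3\varrho,\qquad\|Q_t-Q_{t_k}\|_{\mathcal A}\le5\varrho.\tag{25}$$

Also $\|Q_{t_k}\|_{\mathcal A}=\sqrt{\theta d}/\gamma\le\varrho/\sqrt\alpha$. Since $\gamma^2h=\alpha$,

$$X_{t_{k+1}}-\beta X_{t_k}-\alpha Y_{t_{k+1}}=\alpha(\tau_{k+1}-1)Q_{t_k}+\gamma^2\int_{t_k}^{t_{k+1}}(Q_t-Q_{t_k})\,dt-\alpha(Y_{t_{k+1}}-Y_{t_k}).$$

By Lemma 4 and (25), the three terms on the right have norms at most $8K\Lambda\alpha\varrho$, $5K\alpha\varrho$ and $3\alpha\varrho$. Hence

$$\|X_{t_{k+1}}-\hat X_{k+1}\|\le\beta\|X_{t_k}-\hat X_k\|+16K\Lambda\alpha\varrho,$$

and Lemma 6 follows by induction. $\square$

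### A.4 Proof of Lemma 7

Put $b=1-Lh$, so that $u_k=\sum_{j<k}b^{k-1-j}n_j$. We bound the contributions of the four terms in (17).

*First term.* By Lemma 4, (23) and (15), its contribution is at most

$$4\Lambda\sqrt{Lh}\Big(\sum_{j<k}b^{2(k-1-j)}\mathcal E_j^2\Big)^{1/2}\le C\Lambda\mathcal E_k.$$

*Second term.* The variables $r_{j+1}^\top\xi^{(j+1)}$ are martingale differences for the filtration $(\mathcal F_j\vee\mathcal A)$. Each has norm at most $\sigma$ by (7). Their contribution is at most $\sigma\sqrt{h/L}\le\mathcal E_k$.

*Third term.* By (25), each integral has norm at most $\sqrt2KLh\varrho$. The contribution is at most $\sqrt2K\varrho$.

*Fourth term.* Put $g_j=\nabla U(X_{t_j})$ and $S_j=h\sum_{l\le j}b^{k-1-l}(\tau_{l+1}-1)$. Summation by parts writes the contribution as

$$S_{k-1}g_k-\sum_{j<k}S_j(g_{j+1}-g_j).$$

The $S_j$ are $\mathcal A$-measurable, and Lemma 4 gives $\|S_j\|\le8K\Lambda b^{k-1-j}\sqrt{h/L}$. Conditioning on $\mathcal A$ and using (4), we get $\|S_{k-1}g_k\|\le8K\Lambda\varrho$. Applying Lemma 17 given $\mathcal A$, with $\theta(t_{j+1}-t_j)\le\bar\nu h$, we get

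$$\Big\|\sum_{j<k}S_j(g_{j+1}-g_j)\Big\|^2\le2L^2\varrho^2\sum_{j<k}\|S_j\|^2\le128K^2\Lambda^2\varrho^2.$$

Since $K\varrho\le\mathcal E_k$, the four bounds add up to $\|u_k\|\le C\Lambda\mathcal E_k$. The bound on $\hat u_k=\alpha\sum_{j\le k}\beta^{k-j}u_j$ then follows from (15). $\square$

### A.5 Proof of Lemma 8

Put $g=\nabla U(x+b)-\nabla U(x)$ and $o=a-b$. Then $a'-b'=\beta(o-hg)$, and

$$|(a',b')|_\star^2-|(a,b)|_\star^2=-2h\langle g,b\rangle-(1-\beta^2)|o|^2-2h(1+\beta^2)\langle g,o\rangle+(1+\beta^2)h^2|g|^2.$$

By Young's inequality, the third term is at most

$$\frac{1-\beta^2}2|o|^2+\frac{2h^2(1+\beta^2)^2}{1-\beta^2}|g|^2.$$

The total coefficient of $|g|^2$ is then

$$\frac{h^2(1+\beta^2)}\alpha\Big[\frac{2(1+\beta^2)}{1+\beta}+1-\beta\Big]\le\frac{h^2}\alpha(1+\beta)(3-\beta)\le\frac{4h^2}\alpha\le\frac hL.$$

We have $|g|^2\le L\langle g,b\rangle$, $\langle g,b\rangle\ge\bar\mu|b|^2$ and $(1-\beta^2)/2\ge2\bar\mu h$. So the difference of the squared norms is at most $-\bar\mu h(|b|^2+2|o|^2)$. Since $|(a,b)|_\star^2\le2|b|^2+3|o|^2$, the squared norm contracts by the factor $1-\bar\mu h/2$. $\square$

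## Appendix B. Proofs of Technical Results in Section 4

### B.1 Proof of Lemma 10

Drive the stationary diffusions $dZ=-\nabla f(Z)dt+\sqrt{2T}\,dB$ and $dZ'=-\nabla f(Z')dt+\sqrt2\,dB$ by the same Brownian motion. Itô's formula gives

$$\frac d{dt}\mathbb E|Z-Z'|^2\le-2N\mu\,\mathbb E|Z-Z'|^2+2d(\sqrt T-1)^2.$$

Letting $t\to\infty$ proves the upper bound.

For the lower bound, translate so that $f$ is minimized at $0$, and let $(Z,Z')$ be any coupling of $\pi^{[T]}$ and $\pi$. Integration by parts and (4), applied to $f$, give

$$\begin{aligned}|T-1|d&=\big|\mathbb E\langle Z,\nabla f(Z)\rangle-\mathbb E\langle Z',\nabla f(Z')\rangle\big|\\&\le NL\|Z-Z'\|\big(\|Z\|+\|Z'\|\big)\le NL\|Z-Z'\|(\sqrt T+1)\sqrt{\frac d{N\mu}}.\end{aligned}$$

Rearranging completes the proof. $\square$

### B.2 Proof of Proposition 13

From $p_0=A_0^\top p_1$ we obtain

$$\psi_l^\top p_0=\lambda_l\psi_l^\top p_1+\sum_{i\ne j}\big(\chi_{ij}^{(0)}-1+q\big)W_{ij}\,p_{1,i}\big(\psi_l(j)-\psi_l(i)\big).$$

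The centered Bernoulli variables are independent of each other and of $p_1$, and have variance $q(1-q)$. Take second moments and use $1-\lambda_l=(1-q)(1-\lambda_l^W)$. This gives

$$V_l=\frac{Nq}{1+\lambda_l}\sum_i\mathbb E[p_{0,i}^2]\sum_{j\ne i}W_{ij}^2\,\frac{(\psi_l(i)-\psi_l(j))^2}{1-\lambda_l^W}.\tag{26}$$

Put $R_{ij}=\sum_{l\ge2}(\psi_l(i)-\psi_l(j))^2/(1-\lambda_l^W)$. For $i\ne j$ we have $\sum_{l\ge2}(\psi_l(i)-\psi_l(j))\psi_l(i)=1$, so the Cauchy–Schwarz inequality gives $R_{ij}(1-W_{ii})\ge1$. Hence $\sum_{j\ne i}W_{ij}^2R_{ij}\ge\omega$. Summing (26) over $l$ and using $1+\lambda_l\le2$, we obtain

$$T_0-1\ge\frac{q\omega}2\,N\sum_i\mathbb E[p_{0,i}^2]=\frac{q\omega}2\,T_0.$$

This is the first claim.

In the vertex-transitive case, symmetry gives $\mathbb E[p_{0,i}^2]=T_0/N^2$. Also

$$\sum_{i\ne j}W_{ij}^2(\psi_l(i)-\psi_l(j))^2=2\omega(1-\lambda_l^W).$$

So (26) reduces to the formula for $V_l$ in (21). The formula for $T_0$ follows from $T_0=1+\sum_lV_l$. $\square$

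### B.3 Proof of Proposition 14

By Theorem 9, $V_l>0$ for some $l\ge2$. Write $\psi=\psi_l$ and take $f_i(x)=\frac12(x-\psi(i))^2$. Then $\pi_\beta$ has mean zero.

Let $\tilde x^{(k)}$ and $\tilde m^{(k)}$ be the conditional means of $x^{(k)}$ and $m^{(k)}$ given $\mathcal A$. They depend only on $A_0,\dots,A_{k-1}$. Since $\mathcal W_2$ dominates the distance between means, it suffices to bound $S:=\limsup_k\|\tilde x^{(k)}\|_{\max}$ from below. We may assume that $S<\infty$.

From $\tilde m^{(k+1)}=\beta\tilde m^{(k)}+h(\psi-\tilde x^{(k)})$ we get

$$\limsup_k\|\alpha\tilde m^{(k)}-h\psi\|_{\max}\le hS.$$

By (13),

$$p_{k+n}^\top\tilde x^{(k+n)}-p_k^\top\tilde x^{(k)}=\sum_{j=k+1}^{k+n}\alpha\,p_j^\top\tilde m^{(j)}.$$

Letting $k\to\infty$, and using (7) and the stationarity of $(p_j)$, we find

$$h\Big\|\sum_{j=1}^np_j^\top\psi\Big\|\le(2+nh)S.$$

The sequence $\lambda_l^{|j|}$ has the Poisson kernel as its Fourier series, and this kernel is at least $(1-\bar\gamma)/(1+\bar\gamma)$. By (22),

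$$\Big\|\sum_{j=1}^np_j^\top\psi\Big\|^2\ge\frac{nV_l}N\cdot\frac{1-\bar\gamma}{1+\bar\gamma}.$$

Choose $n=\lceil1/h\rceil$, so that $1\le nh\le2$. Then $S\ge C_4\sqrt h$ with $C_4=\frac14\big(\frac{V_l(1-\bar\gamma)}{N(1+\bar\gamma)}\big)^{1/2}$. $\square$

## References

W. U. Bajwa, M. Gürbüzbalaban, M. A. Kutbay, L. Zhu and M. Zulqarnain. DIGing–SGLD: Decentralized and scalable Langevin sampling over time-varying networks. arXiv:2511.12836, 2025.

J. Cadena et al. Stochastic gradient-based distributed Bayesian estimation in cooperative sensor networks. *IEEE Transactions on Signal Processing*, 69, 2021.

C. Chen, N. Ding, C. Li, Y. Zhang and L. Carin. Stochastic gradient MCMC with stale gradients. *Advances in Neural Information Processing Systems*, 2016.

X. Cheng, N. S. Chatterji, P. L. Bartlett and M. I. Jordan. Underdamped Langevin MCMC: A non-asymptotic analysis. *Conference on Learning Theory*, 2018.

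F. Fagnani and P. Frasca. Broadcast gossip averaging: Interference and unbiasedness in large Abelian Cayley networks. *IEEE Journal of Selected Topics in Signal Processing*, 5(4), 2011.

F. Fagnani and S. Zampieri. Average consensus with packet drop communication. *SIAM Journal on Control and Optimization*, 48(1), 2009.

P. Frasca and J. M. Hendrickx. On the mean square error of randomized averaging algorithms. *Automatica*, 49(8), 2013.

E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

M. Gürbüzbalaban, X. Gao, Y. Hu and L. Zhu. Decentralized stochastic gradient Langevin dynamics and Hamiltonian Monte Carlo. *Journal of Machine Learning Research*, 22, 2021. arXiv:2007.00590.

M. Gürbüzbalaban, M. R. Islam, X. Wang and L. Zhu. Generalized EXTRA stochastic gradient Langevin dynamics. arXiv preprint, 2024.

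E. J. Hannan. Central limit theorems for time series regression. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 26, 1973.

A. Kolesov and V. Kungurtsev. Decentralized Langevin dynamics over a directed graph. arXiv:2103.05444, 2021.

T. Lelièvre, M. Rousset and G. Stoltz. *Free Energy Computations: A Mathematical Perspective*. Imperial College Press, 2010.

T. J. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

G. Morral, P. Bianchi and G. Fort. Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956, 2014.

A. Nedić and A. Ozdaglar. Convergence rate for consensus with delays. *Journal of Global Optimization*, 47, 2010.

A. Parayil, H. Bai, J. George and P. Gurram. A decentralized approach to Bayesian learning. arXiv:2007.06799, 2020.

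A. Tahbaz-Salehi and A. Jadbabaie. Consensus over ergodic stationary graph processes. *IEEE Transactions on Automatic Control*, 55(1), 2010.

B. Touri. *Product of Random Stochastic Matrices and Distributed Averaging*. Springer, 2012.

J. N. Tsitsiklis, D. P. Bertsekas and M. Athans. Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 31(9), 1986.

W. B. Wu. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102(40), 2005.
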